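# How many radii does a kernel-based investment strategy need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel-based investment strategy of Györfi, Lugosi, and Udina attains the optimal growth rate in every stationary and ergodic market. For each memory length $k$ it combines infinitely many experts with shrinking radii. We show that finitely many radii per memory length suffice, and we determine their number on the exponential scale. In a market of $d$ assets the answer is the kissing number $\tau(kd)$ of $\mathbb R^{kd}$: suitably chosen sets of $k^3\tau(kd)$ radii are enough, while $\tau(kd)^{1-\epsilon}$ radii are not, however small they are. In particular, the original sequence of radii $c/\ell$ can be truncated, but only at a doubly exponential index. We also show that if the portfolio is averaged over shifts of the center of the window, then one fixed radius serves all memory lengths.

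**Key words and phrases:** sequential investment, universal portfolios, kernel estimation, kissing number.

## 1 Introduction

This paper studies how large a pool of experts a nonparametric investor must maintain in order to grow at the optimal rate in every stationary and ergodic market. The experts of Györfi, Lugosi, and Udina [9] have two parameters, a memory length $k$ and a radius $r$. An expert finds the past stretches of $k$ days that lie within distance $r$ of the latest one, and selects the portfolio that did best on the days following them. The proof of universality first lets $r\to0$ and then $k\to\infty$, so it uses infinitely many radii for each $k$. We ask how many are really needed.

For the analogous histogram-based experts, one partition per memory length is enough. Kernel experts turn out to behave very differently. With radii $c/\ell$, $\ell\le L_k$, the threshold for universality is
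$$\log L_k=\tau(kd)^{1+o(1)},$$
where $d$ is the number of assets and $\tau(D)$ is the kissing number in dimension $D$. Below the threshold, there is a bounded market in which all the experts are beaten, by a common margin, by a fixed rule that looks only at the previous day. The cause is that balls centered at the observed history can draw nearly all their data from rare, unrepresentative periods. A small change in the definition of the experts removes this effect.

The results are asymptotic and concern the Euclidean moving window in the frictionless model of [9]. As in the main theorem of [9], universality is required for every choice of positive initial weights.

Section 2 gives the model and reviews related work. Section 3 states the upper and lower bounds, and Section 4 describes the strategy with a single radius. The proofs are collected in Section 5.

## 2 Setup, known results

Fix $d\ge2$. A *market* is a stationary and ergodic process $\{\mathbf X_n\}_{-\infty}^\infty$ of price relatives in $(0,\infty)^d$ with $\mathbb E|\log X_0^{(j)}|<\infty$ for all $j$. Portfolios are points of the simplex $\Delta_d$. The bound $|\log\langle\mathbf b,\mathbf X_0\rangle|\le\sum_j|\log X_0^{(j)}|$ justifies all uses of dominated convergence below. A strategy $\mathbf B$ has wealth and average growth rate
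$$S_n(\mathbf B)=\prod_{i=1}^n\langle\mathbf b(\mathbf X_1^{i-1}),\mathbf X_i\rangle,\qquad W_n(\mathbf B)=\frac1n\log S_n(\mathbf B).$$

Let $\mathbf b^*(Q)$ denote a portfolio maximizing $\int\log\langle\mathbf b,\mathbf x\rangle Q(d\mathbf x)$. Maximizers are always selected measurably. Let $Q_\infty$ be the conditional law of $\mathbf X_0$ given $\mathbf X_{-\infty}^{-1}$. Algoet and Cover [5] showed that the best possible asymptotic growth rate is
$$W^*=\mathbb E\log\langle\mathbf b^*(Q_\infty),\mathbf X_0\rangle .$$
A strategy is *universal* if $W_n\to W^*$ almost surely in every market.

For $k\ge1$, $r>0$ and $\mathbf s\in\mathbb R^{kd}$, put
$$\mathbf b^{(k,r)}(\mathbf x_1^{n-1},\mathbf s)=\arg\max_{\mathbf b\in\Delta_d}\prod_{\{k<i<n:\ \|\mathbf x_{i-k}^{i-1}-\mathbf s\|\le r\}}\langle\mathbf b,\mathbf x_i\rangle,$$
taking the uniform portfolio if the index set is empty. The expert $\mathbf H^{(k,r)}$ uses this portfolio with $\mathbf s=\mathbf x_{n-k}^{n-1}$.

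An *array* is a sequence $(R_k)_{k\ge1}$ of finite or countable sets of radii, not all empty. Given positive weights $q_{k,r}$ summing to one, its *mixture* is the strategy with wealth
$$\sum_k\sum_{r\in R_k}q_{k,r}S_n(\mathbf H^{(k,r)}).$$
We call the array *universal* if its mixture is universal for all such weights.

Theorem 1 of [9] says that the array $R_k=\{c_k/\ell:\ell\ge1\}$ is universal. Later results keep the requirement that the neighborhoods shrink to zero for each fixed $k$. See Györfi, Urbán, and Vajda [14] for semi-log-optimal portfolios, Györfi, Udina, and Walk [13] for nearest neighbors, and Biau, Bleakley, Györfi, and Ottucsák [6] for prediction. We know of no earlier result, positive or negative, on the universality of arrays with finite rows. The negative results of Györfi, Morvai, and Yakowitz [10] concern forecasting from finite samples, whereas the obstruction found here persists with unlimited data.

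For the histogram-based strategies of Algoet [4] and Györfi and Schäfer [12] the question is easy. The $\sigma$-fields generated by the last $k$ market vectors, discretized by the $k$-th of the nested partitions, increase to the whole past. By martingale convergence the diagonal experts already suffice.

Ball averages are not conditional expectations. They are controlled by covering arguments going back to Stone [18], whose constants depend on the dimension, and in general metric spaces the kernel rule can be inconsistent (Abraham, Biau, and Cadre [1]). Aldaz [3] identified the best constant for a single radius as a number of kissing type. His extremal measure, a light atom surrounded by separated heavy ones, is the building block of our lower bound. Such an atom is a *hub* in the sense of Radovanović, Nanopoulos, and Ivanović [16]. Györfi, Pestov, Walk, and Weiss [11] recently showed that, for nearest neighbors, Stone's condition may be replaced by an $L_2$ bound on the density of the selected neighbor. Our upper bound establishes a dimension-free bound of this kind for every distribution, after averaging over radii.

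## 3 Kernel-based strategies with finitely many radii

The kissing number $\tau(D)$ is the largest number of unit vectors in $\mathbb R^D$ with pairwise distances at least 1. It is nondecreasing in $D$ and at most $3^D$. The classical estimates (Wyner [19], Kabatiansky and Levenshtein [15]) give, for large $D$,
$$e^{D/8}\le 2^{0.207D}\le\tau(D)\le2^{0.402D}.\tag{1}$$

Let $Q^{(k,r)}_{\mathbf s}$ be the law of $\mathbf X_0$ given $\|\mathbf X_{-k}^{-1}-\mathbf s\|\le r$, and define
$$W(k,r)=\mathbb E\log\big\langle\mathbf b^*\big(Q^{(k,r)}_{\mathbf X_{-k}^{-1}}\big),\mathbf X_0\big\rangle\le W^*.$$
The following reduction is essentially in [9], apart from the "only if" statement.

**Proposition 1** *In every market, $W_n(\mathbf H^{(k,r)})\to W(k,r)$ almost surely. An array is universal if and only if $\sup_k\sup_{r\in R_k}W(k,r)=W^*$ in every market.*

The first main result gives a range of radii that suffices regardless of the market.

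**Theorem 1** *Assume that there is $c>0$ such that, along an infinite sequence of values of $k$, there are numbers $0<r_k^-<r_k^+\le1$ and $\theta_k=o(1/k)$ with the following properties:*

*(a) $\log(r_k^+/r_k^-)\ge c\,k\,\tau(kd)$;*

*(b) $R_k$ meets $[e^{-\theta_k}r,r]$ for every $r\in[r_k^-,r_k^+]$.*

*Then the array is universal.*

The second shows that essentially this many scales are necessary. Let $N_k$ be the number of intervals $(2^{-i},2^{-i+1}]$, $i\ge1$, that meet $R_k$.

**Theorem 2** *Assume that $\sup_kN_k/\tau(kd)^{1-\epsilon}<\infty$ for some $\epsilon>0$. Then there are a market with values in $[1/2,8]^d$ and a measurable function $\mathbf b:\mathbb R^d\to\Delta_d$ such that*
$$\sup_k\sup_{r\in R_k}W(k,r)<\mathbb E\log\langle\mathbf b(\mathbf X_{-1}),\mathbf X_0\rangle .$$
*In particular, the array is not universal.*

**Corollary 1** *(a) There is a universal array with $|R_k|=k^3\tau(kd)$. For no $\epsilon>0$ is there one with $|R_k|\le C\tau(kd)^{1-\epsilon}$ for all $k$.*

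*(b) Let $R_k=\{c_k/\ell:1\le\ell\le L_k\}$, where $L_k$ is a positive integer and $|\log c_k|=O(k)$. This array is universal if*
$$\limsup_{k\to\infty}\frac{\log L_k}{k\,\tau(kd)}>0,$$
*and it is not universal if $\log L_k=O(\tau(kd)^{1-\epsilon})$ for some $\epsilon>0$.*

For instance, by (1), $L_k=\lceil\exp(2^{0.41kd})\rceil$ is enough and $L_k=\lceil\exp(2^{0.2kd})\rceil$ is not.

**Remark.** (THE ROLE OF THE KISSING NUMBER.) Informally, suppose that typical histories form clusters of $\tau$ points, more than $r$ apart but all within distance $r$ of a center. The expert then compares each history only with itself and with the center. If the centers have total probability somewhat above $1/\tau$, they dominate its data. Hence a set of small probability can spoil almost $\tau$ scales. Theorem 1 says that it cannot spoil many more.

**Remark.** (WEIGHTS.) In the market of Theorem 2, every finite pool of experts from the array loses a fixed amount of growth. So does the full mixture, whenever its weights decay fast enough. We do not prove failure for every choice of weights, since slowly decaying weights might in principle profit from experts that have not yet converged.

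**Remark.** (RANDOM RADII.) Draw a single radius $\rho_k$ for each $k$, with $-\log\rho_k$ uniform on $[k\tau(kd),2k\tau(kd)]$. The proof of Theorem 1 shows that, in each fixed market, $\sup_kW(k,\rho_k)=W^*$ with probability one. By Theorem 2, every outcome of the draw nevertheless fails in some market.

## 4 Implementation with a single radius

The obstruction disappears if the window is not centered exactly at the observed history. Let $\boldsymbol\xi$ be uniform on the ball of radius $r$ about the origin of $\mathbb R^{kd}$. The *smoothed expert* $\widetilde{\mathbf H}^{(k,r)}$ invests according to
$$\mathbb E_{\boldsymbol\xi}\,\mathbf b^{(k,r)}\big(\mathbf x_1^{n-1},\mathbf x_{n-k}^{n-1}+\boldsymbol\xi\big).$$
This is a deterministic strategy. Random shifts play a similar role in dithered quantization (Zamir and Feder [20]) and in averaged shifted histograms (Scott [17]). Here they turn the ball average into an exact conditional distribution.

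**Theorem 3** *If $k_i\to\infty$ and $r_i/\sqrt{k_i}\to0$, then every mixture of the experts $\widetilde{\mathbf H}^{(k_i,r_i)}$ with positive weights is universal.*

Thus the radius need not shrink at all: the smoothed experts with $r=1$ and $k=1,2,\dots$ suffice.

## 5 Proofs

We begin with three known results.

**Lemma 1** (BREIMAN [7]). *Let $\mathbf X=\{\mathbf X_t\}$ be stationary and ergodic. If $f_i(\mathbf X)\to f(\mathbf X)$ almost surely and $\mathbb E\sup_i|f_i(\mathbf X)|<\infty$, then $n^{-1}\sum_{i=1}^nf_i(\{\mathbf X_{i+t}\}_t)\to\mathbb Ef(\mathbf X)$ almost surely.*

**Lemma 2** (ADAMS AND NOBEL [2]). *For a stationary and ergodic process in a Euclidean space and a countable Vapnik–Chervonenkis class of Borel sets, relative frequencies converge to probabilities uniformly over the class, almost surely.*

Let $B(\mathbf s,r)$ denote the closed ball. For a probability measure $\mu$ on $\mathbb R^D$ write $\mu_r(\mathbf s)=\mu(B(\mathbf s,r))$ and, on the support of $\mu$,
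$$A_rf(\mathbf s)=\frac1{\mu_r(\mathbf s)}\int_{B(\mathbf s,r)}f\,d\mu,\qquad h_r(\mathbf y)=\int_{B(\mathbf y,r)}\frac{\mu(d\mathbf s)}{\mu_r(\mathbf s)}.$$
By Fubini's theorem, $\int A_rf\,d\mu=\int fh_r\,d\mu$ and $\int h_r\,d\mu=1$.

**Lemma 3** (ALDAZ [3, Theorem 2.10]). *For every $r>0$, $h_r\le\tau(D)$ $\mu$-almost everywhere.*

The bound in [3] is the largest number of points in a ball of radius $r$ with pairwise distances above $r$. This is at most $\tau(D)$, because such points subtend angles above $60^\circ$ at the center.

The next lemma is a variant of [5, Theorem 4], and the one after it is the usual covering argument.

**Lemma 4** *Let $Q_i\to Q$ weakly, where all these laws on $(0,\infty)^d$ have integrable logarithms of the coordinates. If $\mathbf b_i$ and $\mathbf b$ are log-optimal for $Q_i$ and $Q$, then $\langle\mathbf b_i,\mathbf x\rangle\to\langle\mathbf b,\mathbf x\rangle$ for every $\mathbf x$ in the support of $Q$.*

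**Proof.** Let $\mathbf b'$ be a limit point of $\mathbf b_i$, and put $v(\mathbf x)=\langle\mathbf b,\mathbf x\rangle/\langle\mathbf b',\mathbf x\rangle$. The Kuhn–Tucker conditions give $\int\langle\mathbf b,\mathbf x\rangle/\langle\mathbf b_i,\mathbf x\rangle\,dQ_i\le1$ and $\int v^{-1}dQ\le1$. Along a subsequence, the integrands in the first inequality converge to $v$ locally uniformly. They are nonnegative, so $\int v\,dQ\le1$. Since $v+v^{-1}\ge2$, we get $v=1$ almost everywhere, and by continuity on the support. ∎

**Lemma 5** *Let $\Xi,\Xi'$ be independent with the same law $\mu$, and let $\approx$ and $\sim$ be symmetric measurable relations. Suppose that each set $\{x:x\approx y\}$ is covered by $N$ measurable sets, within each of which all pairs are related by $\sim$. Then*
$$\mathbb E\,\frac{\mathbb P\{\Xi'\approx\Xi\mid\Xi\}}{\mathbb P\{\Xi'\sim\Xi\mid\Xi\}}\le N .$$
*In particular, on $\mathbb R^D$ we have $\int(\mu_{tr}/\mu_r)\,d\mu\le(5t)^D$ for $t\ge1$.*

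**Proof.** The expectation equals $\int\mu(dy)\int_{x\approx y}\mu(dx)/\mu\{x':x'\sim x\}$. Each covering set contributes at most 1 to the inner integral. Finally, a ball of radius $tr$ is covered by $(1+4t)^D$ balls of radius $r/2$. ∎

**Proof of Proposition 1.** Write $\mathbf S=\mathbf X_{-k}^{-1}$. Products of a closed ball in $\mathbb R^{kd}$ and a lower orthant in $\mathbb R^d$ form a Vapnik–Chervonenkis class, and each is a pointwise limit of such sets with rational parameters. Apply Lemma 2 to the pairs $(\mathbf X_{i-k}^{i-1},\mathbf X_i)$, $i=-1,-2,\dots$. Almost surely, for all $\mathbf s$ whose ball has positive probability, the empirical law defining $\mathbf b^{(k,r)}(\mathbf X_{-n}^{-1},\mathbf s)$ converges weakly to $Q_{\mathbf s}^{(k,r)}$.

Almost surely, $(\mathbf S,\mathbf X_0)$ lies in the support of its law. In that case, for every $\|\mathbf u\|<r$, the ball $B(\mathbf S+\mathbf u,r)$ has positive probability and $\mathbf X_0$ is in the support of $Q^{(k,r)}_{\mathbf S+\mathbf u}$. By Lemma 4, almost surely,
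$$\big\langle\mathbf b^{(k,r)}(\mathbf X_{-n}^{-1},\mathbf S+\mathbf u),\mathbf X_0\big\rangle\to\big\langle\mathbf b^*(Q^{(k,r)}_{\mathbf S+\mathbf u}),\mathbf X_0\big\rangle\quad\text{for all }\|\mathbf u\|<r.\tag{2}$$
The case $\mathbf u=\mathbf 0$ and Lemma 1 give the first assertion. The "if" part follows because the mixture has wealth at least $q_{k,r}S_n(\mathbf H^{(k,r)})$.

Conversely, suppose that $\sup W(k,r)<W'<W^*$ in some market, and enumerate the experts as $\mathbf H_i$. Each $M_i=\sup_nS_n(\mathbf H_i)e^{-nW'}$ is finite almost surely. Choose $t_i\ge1$ with $\mathbb P\{M_i>t_i\}\le2^{-i}$. If $\sum_iq_it_i<\infty$, then $\sum_iq_iM_i<\infty$ almost surely by the Borel–Cantelli lemma. The mixture then grows at rate at most $W'$. ∎

Theorem 1 rests on the following dimension-free substitute for Lemma 3.

**Lemma 6** *Let $\log\rho$ be uniform on an interval of length $\Lambda\ge1$. Let $\hat\rho$ be a measurable function of $\rho$ with $e^{-\theta}\rho\le\hat\rho\le\rho$, where $0\le\theta\le1$. For every probability measure $\mu$ on $\mathbb R^D$ and every measurable $f$ with $0\le f\le1$,*
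$$\mathbb E\int A_{\hat\rho}f\,d\mu\le\Big(4+\frac{10D\tau(D)}\Lambda\Big)^{1/2}\Big(\int f\,d\mu\Big)^{1/2}+8D\theta .$$

**Proof.** The balls $B(\mathbf s,r)$ and $B(\mathbf s',r')$ meet only if $\|\mathbf s-\mathbf s'\|\le r+r'$. Hence
$$\int h_rh_{r'}\,d\mu=\iint\frac{\mu(B(\mathbf s,r)\cap B(\mathbf s',r'))}{\mu_r(\mathbf s)\mu_{r'}(\mathbf s')}\mu(d\mathbf s')\mu(d\mathbf s)\le\int\frac{\mu_{r+r'}}{\mu_r}\,d\mu .$$
Put $\vartheta=e^{-5D}$. For $r'\le\vartheta r$, the right side is at most $\Phi(r)=\int(\mu_{e^\vartheta r}/\mu_r)\,d\mu$.

Fix $\mathbf s$ in the support of $\mu$ and let $F(t)=\mu_{e^t}(\mathbf s)$. Since $F$ is nondecreasing,
$$\int_u^{u+1}\frac{F(t+\vartheta)-F(t)}{F(t)}dt\le\vartheta\frac{F(u+2)}{F(u)},\qquad\int_u^{u+1}\log\frac{F(t)}{F(t-\theta)}dt\le\theta\log\frac{F(u+1)}{F(u-1)}.$$
By Lemma 5, both ratios on the right have $\mu$-integral at most $(5e^2)^D\le e^{4D}$. Cover the range of $\log\rho$ by at most $2\Lambda$ unit intervals. Using Jensen's inequality for the second bound, we obtain
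$$\mathbb E\Phi(\rho)\le1+2\vartheta e^{4D}\le2,\qquad\mathbb E\int\log\frac{\mu_\rho}{\mu_{\hat\rho}}\,d\mu\le8D\theta .\tag{3}$$

Let $\rho'$ be an independent copy of $\rho$. The event $|\log(\rho/\rho')|<5D$ has probability at most $10D/\Lambda$, and on it we use $\int h_\rho h_{\rho'}d\mu\le\tau(D)$, which follows from Lemma 3. Off this event the integral is at most $\Phi(\rho)+\Phi(\rho')$. Therefore
$$\int(\mathbb Eh_\rho)^2d\mu\le4+10D\tau(D)/\Lambda .$$
By the Cauchy–Schwarz inequality, $\mathbb E\int A_\rho f\,d\mu=\int f\,\mathbb Eh_\rho\,d\mu$ is at most the first term in the statement. Finally, $A_\rho f\ge(\mu_{\hat\rho}/\mu_\rho)A_{\hat\rho}f$, so
$$A_{\hat\rho}f-A_\rho f\le1-\mu_{\hat\rho}/\mu_\rho\le\log(\mu_\rho/\mu_{\hat\rho}),$$
and (3) gives the second term. ∎

**Proof of Theorem 1.** All limits are taken along the given sequence of $k$. Replacing $r_k^+$ by $\sqrt{r_k^-r_k^+}$ and $c$ by $c/2$, we may assume $r_k^+\to0$. Independently of the market, draw $\log\rho_k$ uniformly from $[\log r_k^-,\log r_k^+]$. Let $\hat\rho_k$ be the first element of $R_k$, in some enumeration, that lies in $[e^{-\theta_k}\rho_k,\rho_k]$. Let $\mu$ be the law of $\mathbf S=\mathbf X_{-k}^{-1}$, and put $\hat Q_k=Q_{\mathbf S}^{(k,\hat\rho_k)}$.

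Fix a continuous $\chi:(0,\infty)^d\to[0,1]$ and $\delta>0$. There is a Lipschitz function $\phi$ of finitely many past market vectors, with values in $[0,1]$, such that $\mathbb E|\int\chi\,dQ_\infty-\phi|\le\delta$. For large $k$, $\phi$ is a function of $\mathbf S$. Then
$$f(\mathbf s)=\big|\mathbb E\{\chi(\mathbf X_0)\mid\mathbf S=\mathbf s\}-\phi(\mathbf s)\big|$$
satisfies $\int f\,d\mu\le\delta$, by Jensen's inequality. By Lemma 6,
$$\mathbb E\Big|\int\chi\,d\hat Q_k-\int\chi\,dQ_\infty\Big|\le\mathbb E\int A_{\hat\rho_k}f\,d\mu+\mathrm{Lip}(\phi)\,r_k^++\delta\le\sqrt{(4+10d/c)\delta}+\delta+o(1).$$
Thus the left side tends to zero.

Apply this to a countable convergence-determining family of functions $\chi$. Along a subsequence, $\hat Q_k\to Q_\infty$ weakly, almost surely. Since $\mathbf X_0$ lies in the support of $Q_\infty$ almost surely, Lemma 4 and dominated convergence give $\mathbb EW(k,\hat\rho_k)\to W^*$ along this subsequence. Proposition 1 completes the proof. ∎

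The proof of Theorem 2 needs two more lemmas. The first adds some slack to a kissing configuration, starting with the standard passage to a spherical cap.

**Lemma 7** *For $0<\zeta<1/20$ there is an integer $M$ with the following property. For all large $D$ there is a set $\mathcal C_D\subset(M^{-1}\mathbb Z\cap[-M,M])^D$ whose points have norms at most $(1-4\zeta)\sqrt D$ and pairwise distances at least $(1+2\zeta)\sqrt D$, and*
$$|\mathcal C_D|\ge(1-10\zeta)^{D'}\tau(D'),\qquad D'=\lfloor(1+\zeta^3)D\rfloor .$$

**Proof.** Put $\sigma=1-9\zeta$. A cap $\{\mathbf w:\langle\mathbf w,\mathbf e\rangle\ge\sqrt{1-\sigma^2}\}$ of the unit sphere of $\mathbb R^{D'}$ has normalized area $\sigma^{D'+o(D')}$ and lies in a ball of radius $\sigma$. Some such cap contains at least this fraction of an optimal kissing configuration. Translate the center of the ball to the origin and scale by $(1+4\zeta)\sqrt D$. The points in the cap now have norms at most $(1-5\zeta)\sqrt D$ and distances at least $(1+4\zeta)\sqrt D$.

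Apply a random rotation. Each coordinate of each point then has second moment at most 1 and fourth moment at most 3. Set to zero the last $D'-D$ coordinates and all coordinates outside $[-M,M]$, and round the others toward zero to multiples of $1/M$. The expected squared displacement of a point is at most $(\zeta^3+4/M^2)D$, which is at most $\zeta^2D/2$ for large $M$. So, for some rotation, at least half of the points move by at most $\zeta\sqrt D$. Their images form $\mathcal C_D$. ∎

The second lemma says that, for a suitable Cantor distribution, the neighbors of a typical point are atypical at every small radius. The method is the exponential tilting familiar from lossy source coding; see Zamir and Rose [21] and Dembo and Kontoyiannis [8].

For $0<a<1/10$, the *Cantor law* is the law of $\sum_{i\ge1}a^i\omega_i$, where the digits $\omega_i$ are independent Bernoulli$(1/3)$. Let $\mathbf C'$ have $m$ independent coordinates with this law. For $\mathbf c$ in its support, let $P_i(\mathbf c)$ be the probability that $\mathbf C'$ and $\mathbf c$ share the first $i$ digits in every coordinate. Call $\mathbf c$ *$i$-balanced* if the fraction of its coordinates with $i$-th digit 1 is within $\epsilon_0$ of $1/3$.

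**Lemma 8** *There are absolute constants $a,\epsilon_0,g,K>0$ with the following property. For $m\ge K$, $0<x\le\sqrt m/K$ and $\mathbf c$ in the support, there is an index $i\ge1$ such that*

*(a) $K^{-1}\le a^i\sqrt m/x\le K$;*

*(b) $K^{-m}\le\mathbb P\{\|\mathbf C'-\mathbf c\|\le x\}/P_i(\mathbf c)\le K^m$;*

*(c) if $\mathbf c$ is $i$-balanced, then $\mathbb P\{\mathbf C'\text{ is }i\text{-balanced}\mid\|\mathbf C'-\mathbf c\|\le x\}\le e^{-gm}$.*

**Proof.** For $\lambda\ge a^{-1/2}$, define $i\ge1$ and $u$ by $u=\lambda a^{2i}\in[a^{3/2},a^{-1/2})$, and put $w=e^{-u}$. First consider one coordinate. Let $\mathbb P_\lambda$ be the law of $C'$ tilted by the weight $e^{-\lambda(C'-c)^2}$, with normalizing constant $z_\lambda(c)$.

If $C'$ and $c$ first differ at digit $l$, then $(C'-c)^2/a^{2l}\in[1-3a,1+3a]$. Thus agreement of the first $i$ digits gives weight at least $e^{-2a^2u}\ge1/2$. A first difference at digit $i-l$, $l\ge0$, has untilted probability at most $3^{l+1}P_i(c)$ and weight at most $\exp(-ua^{-2l}/2)$.

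Consequently, $z_\lambda(c)$ and $z_{\lambda/2}(c)$ are both comparable to $P_i(c)$, with constants depending only on $a$. Under $\mathbb P_\lambda$, the variable $\lambda(C'-c)^2$ therefore has a bounded exponential moment, and so bounded mean and variance. Its mean is also bounded away from zero, because a first difference at digit $i+1$ has tilted probability at least $P_i(c)/(6z_\lambda(c))$.

Next we estimate the tilted law of digit $i$. Given agreement before digit $i$, that digit of $C'$ equals 1 with probability $1/(1+2w')$ if the digit of $c$ is 1, and $w'/(2+w')$ if it is 0. Here $w'$ is a ratio of average weights, and $e^{-(1+4a)u}\le w'\le e^{-(1-4a)u}$. As $1-w\ge\min(u,1)/2$, we have, uniformly as $a\to0$,
$$|w'-w|=O(auw)=O(\sqrt a)\,w(1-w).$$
The tilted probability of a difference before digit $i$ is at most
$$2\sum_{l\ge1}3^{l+1}e^{-ua^{-2l}/2}=O\big(we^{-1/(4\sqrt a)}\big)=o(1)\,w(1-w).$$
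On the other hand,
$$\frac13\cdot\frac1{1+2w}+\frac23\cdot\frac w{2+w}=\frac13-\frac{2w(1-w)}{3(2+w)(1+2w)}\le\frac13-\frac2{27}w(1-w).$$
Fix $a$ so small that the two errors together contribute at most $w(1-w)/27$. Let $4\epsilon_0$ be the infimum of $w(1-w)/27$ over the range of $u$.

Now tilt all $m$ coordinates. If $\mathbf c$ is $i$-balanced, the expected fraction of ones in digit $i$ is at most $1/3-3\epsilon_0$. By Hoeffding's inequality,
$$\mathbb P_\lambda\{\mathbf C'\text{ is }i\text{-balanced}\}\le e^{-8\epsilon_0^2m}.\tag{4}$$

Put $\Delta=\|\mathbf C'-\mathbf c\|^2$, and choose an absolute $K_1$ with $\mathrm{Var}_\lambda(\lambda\Delta)\le K_1^2m/2$. The function $\mathbb E_\lambda\Delta+K_1\sqrt m/\lambda$ is continuous in $\lambda$ and comparable to $m/\lambda$. If $x/\sqrt m$ is small, it equals $x^2$ at some $\lambda$ comparable to $m/x^2$. Fix this $\lambda$ and the corresponding $i$. Then (a) holds.

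By Chebyshev's inequality, $\mathbb P_\lambda\{\lambda x^2-2K_1\sqrt m\le\lambda\Delta\le\lambda x^2\}\ge1/2$. Undoing the tilt, with $z=e^{\lambda x^2}\prod_tz_\lambda(c_t)$, we get for every event $E$
$$\mathbb P\{\Delta\le x^2\}\ge\tfrac12ze^{-2K_1\sqrt m},\qquad\mathbb P(E\cap\{\Delta\le x^2\})\le z\,\mathbb P_\lambda(E).$$
Since $z=e^{O(m)}P_i(\mathbf c)$, this proves (b). Together with (4), it proves (c). ∎

**Proof of Theorem 2.** We may assume $\epsilon<1$. Time is divided into weeks. Each week offers one bet, and a visible signal on the preceding day almost always tells whether the bet is favorable. The other coordinates carry noise. Experts with large radii cannot resolve the signal, and the noise makes all other experts learn from the rare weeks in which the signal is void.

*Step 1: constants.* Take $a,\epsilon_0,g,K$ from Lemma 8, and choose the following in order.

- A number $\gamma\in(0,1/2)$ with $(1+\gamma)/(1-\gamma)\le e^{g/2}$.
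- A number $\zeta\in(0,1/20)$ with $(1-10\zeta)^{-2}\le e^{\epsilon/64}$. Take $M$ from Lemma 7 and put $\eta=\zeta^3/(8M^2)$.
- An integer $T\ge12/\zeta^3$, the length of a week, with $16000\zeta^{-3}\le e^{\epsilon Td/64}$. Put $p=(T-3)d$.
- An integer $J\ge1$ with $3^{Td/J}\le e^{\epsilon_0^2}$.

Let $\beta$ be small, with $\beta^{-1/2}$ an integer, $\beta\le\eta/2$ and $4Mp\beta\le\zeta$. The *amplitudes* are the powers of $1+\eta/2$ lying in $(\beta,1]$, rounded up to multiples of $\beta^2$. For every $x\in(\beta,1]$ there is an amplitude in $[x,(1+\eta)x]$. A *mode* is either "off" or a pair $(\alpha,l)$, where $\alpha$ is an amplitude and $1\le l\le\lceil J/\eta\rceil$ is an integer. The number $n_0$ of modes is $O(\log(1/\beta))$, so we may fix $\beta$ such that also $16n_0\le\beta^{-1/2}$. Put $c_0=n_0^{-5}/8$.

To an expert $(k,r)$ of the array attach $m=\lceil k/T\rceil$ and the *level* $j\in\mathbb Z$ defined by
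$$\beta^{j+1}<r/\sqrt{pm}\le\beta^j .$$
For $j\ge1$, let $\kappa_j$ be the minimum of $j$ and the values $m$ of all experts of level $j$. For a given $k$, each dyadic interval of radii meets at most two levels, and the radii above 1 account for $O(m)$ levels $j\ge1$. Hence
$$|\{j\ge1:\kappa_j=m\}|=O\big(\tau(Tdm)^{1-\epsilon}\big).\tag{5}$$
It follows that $\kappa_j\to\infty$ and, by (1), that the numbers $\pi_j=\tau(Td\kappa_j)^{\epsilon/2-1}$ are summable.

Let $j_0$ be a large integer. Divide the experts into three types:

- type I, if $j<j_0$;
- type II, if $j\ge j_0$ and $m\ge J\kappa_j$;
- type III, if $j\ge j_0$ and $m<J\kappa_j$.

For types II and III we have $m\ge\kappa_j$. So, by increasing $j_0$, we may assume that $j$ and $m$ are as large as needed for these types. A last constant $\delta\in(0,1]$ is fixed in Step 4, after $j_0$. No requirement on $j_0$ depends on it.

*Step 2: the market.* For each $j\ge j_0$ define a finite Markov chain indexed by weeks. A *draw* of its state first selects a uniform mode. If the mode is $(\alpha,l)$, put $\nu=\lceil l\eta\kappa_j\rceil$, and select independently a uniform phase in $\{1,\dots,\nu\}$ and a word $(\mathbf w_1,\dots,\mathbf w_\nu)\in(\mathbb R^p)^\nu$. With probability $\pi_j$ the word is *blank*, meaning zero. Otherwise it is uniform on $\mathcal C_{p\nu}$.

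Each week the state is redrawn with probability $j^{-2}$. Otherwise only the phase changes, advancing cyclically. We take the stationary version of the chain, which is mixing. Its output in week $t$ is $\mathbf V_t^j=\alpha\beta^j\mathbf w_{\rm phase}$, or $\mathbf 0$ if the mode is off.

Let $e_{t,j}\in\{0,\dots,4n_0-1\}$ encode the mode, whether the phase is 1, and whether a redraw took place in week $t$. Define the noise and the *marker* by
$$\mathbf V_t=\sum_{j\ge j_0}\mathbf V^j_t,\qquad I_t=\sum_{j\ge j_0}\beta^{j/2}e_{t,j}.$$
For large $j_0$, $\|\mathbf V_t\|_\infty\le1$ and $I_t\le1$. Two markers whose digits first differ at level $j$ are at least $\beta^{j/2}/2$ apart.

Let $C_t$, $U_t$, $Z_t$ be i.i.d. sequences with the Cantor law, the uniform law on $[0,1]$, and the uniform law on $\{0,1\}$, respectively. These sequences and the chains are all independent. Put $G_t=1$ if both of the following hold, and $G_t=0$ otherwise.

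1. No chain has a blank word in week $t-1$.
2. For every type II expert $(k,r)$ and every $i\ge1$ with $r/m\le a^i\le r$, the vector $(C_{t-m'},\dots,C_{t-1})$ is $i$-balanced for $m'=m-1$ and for $m'=m$.

For a given $m$, by (5), type II experts occupy $O(3^{Tdm/J})=O(e^{\epsilon_0^2m})$ levels. Each level contributes $O(m)$ indices $i$ to condition 2. Each balance requirement fails with probability at most $2e^{-2\epsilon_0^2(m-1)}$. The resulting bounds are summable in $m$, and the $\pi_j$ are summable. So, for large $j_0$,
$$\mathbb P\{G_0=0\}\le c_0/40 .\tag{6}$$

Given all these variables, let the $Y_t\in\{-1,1\}$ be independent with means $\gamma Z_{t-1}G_t$. The market vectors of week $t$ are as follows.

| Day | Market vector |
|---|---|
| $1$ | $(2,\ 2+Y_t,\ \tfrac12,\dots,\tfrac12)$ |
| $2,\dots,T-2$ | $(5,2,\dots,2)$ plus successive blocks of $d$ coordinates of $\mathbf V_t$ |
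| $T-1$ | $(5+C_t,\ 2+I_t,\ 2,\dots,2)$ |
| $T$ | $(7+\delta Z_t,\ 2+U_t,\ 2,\dots,2)$ |

The sequence of weeks is a factor of a product of mixing processes, so it is ergodic. Concatenating the weeks and shifting time by an independent uniform element of $\{0,\dots,T-1\}$ gives a stationary and ergodic market in $[1/2,8]^d$.

*Step 3: reduction to one estimate.* Fix an expert $(k,r)$. Let $\mathbf S$ be the window of $k$ days preceding week 0. It contains $m$ values of $U$ and of $Z$, and $m'\in\{m-1,m\}$ values of $C$ and of $I$. It also contains at most $m$ values of $Y$, and between $p(m-1)$ and $pm$ consecutive coordinates of the noise.

Primes on random variables refer to an independent copy of the sequence of weeks. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation with the original sequence held fixed. Put
$$\mathcal B=\{\|\mathbf S'-\mathbf S\|\le r\},\qquad\psi=\mathbb P'\{Z'_{-1}G'_0=1\mid\mathcal B\}.$$
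In Steps 4–6 we prove, for every expert, that
$$\mathbb P\{Z_{-1}G_0=1,\ \psi\le3/4\}\ge c_0.\tag{7}$$

To see that (7) suffices, note that $Q^{(k,r)}_{\mathbf S}$ is a mixture over the days of the week. Its day 1 component has positive weight, and in that component $Y$ has mean $\gamma\psi$. This component alone would put the fraction $2\gamma\psi$ in asset 2 and the rest in asset 1. Asset 1 strictly dominates asset 2 on all other days, and it always strictly dominates assets $3,\dots,d$. By concavity, $\mathbf b^*(Q^{(k,r)}_{\mathbf S})$ puts at most $2\gamma\psi$ in asset 2 and the rest in asset 1.

Compare this with an oracle that puts $2\gamma Z_{t-1}G_t$ in asset 2 on day 1 of week $t$ and otherwise holds asset 1. The oracle is conditionally optimal on every day. On the event in (7), its conditional advantage is at least
$$\frac{1+\gamma}2\log\frac{1+\gamma}{1+3\gamma/4}+\frac{1-\gamma}2\log\frac{1-\gamma}{1-3\gamma/4}\ge\frac{\gamma^2}{32},$$
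by Pinsker's inequality. So its growth rate exceeds $W(k,r)$ by at least $c_0\gamma^2/(32T)$.

Let $\mathbf b(\mathbf x)=(1-2\gamma,2\gamma,0,\dots,0)$ if $x^{(1)}>7$, and $\mathbf b(\mathbf x)=(1,0,\dots,0)$ otherwise. This rule differs from the oracle only on day 1 of weeks with $Z_{t-1}=1$ and $G_t=0$. There its conditional loss is $-\frac12\log(1-\gamma^2)\le\gamma^2$. By (6), it trails the oracle by at most $c_0\gamma^2/(40T)$. The theorem therefore follows from (7).

*Step 4: type I.* Here $r>\beta^{j_0}\sqrt{pm}$, while the support of $\mathbf S$ has diameter at most $8\sqrt{Tdm}$. Lemma 5 gives $\mathbb E\{1/\mathbb P'(\mathcal B)\}\le K_2^m$, with $K_2\ge1$ independent of the expert and of $\delta$. Put $\sigma=1/(40K_2)$ and $\delta=\sigma/\sqrt3$. With probability at least $1/4-c_0/40\ge c_0$, we have both $Z_{-1}G_0=1$ and $\mathbb P'(\mathcal B)\ge K_2^{-m}/4$. Assume that these hold.

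Let $\mathbf U$ be the vector of $U$-values in the window, and put $\Gamma(x)=\mathbb P'\{\|\mathbf U'-\mathbf U\|^2\le x\}$. Let $\Delta$ be $r^2$ minus the squared distance between the two windows in all coordinates except those carrying $\mathbf U$ and $Z_{-1}$. Under $\mathbb P'$, the variables $\Delta$, $\mathbf U'$ and $Z'_{-1}$ are independent. Hence
$$\mathbb P'(\mathcal B,Z'_{-1}=1)=\tfrac12\mathbb E'\Gamma(\Delta),\qquad\mathbb P'(\mathcal B,Z'_{-1}=0)=\tfrac12\mathbb E'\Gamma(\Delta-\delta^2).$$
Bounding by the volume of a ball gives
$$\Gamma(\sigma^2m)\le(5\sigma)^m\le\tfrac12\mathbb P'(\mathcal B)\le\tfrac12\mathbb E'\Gamma(\Delta).$$
For $x\ge\sigma^2m$, contracting the cube toward $\mathbf U$ gives
$$\Gamma(x-\delta^2)\ge(1-\delta^2/x)^{m/2}\,\Gamma(x)\ge\tfrac23\Gamma(x).$$
Thus $\mathbb E'\Gamma(\Delta-\delta^2)\ge\frac13\mathbb E'\Gamma(\Delta)$, and so $\psi\le\mathbb P'\{Z'_{-1}=1\mid\mathcal B\}\le3/4$.

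*Step 5: type II.* Split the window into its $C$-values $\mathbf C$ and the remainder $\mathbf O$. Let $\mathbb P_0$ be the law in which the $Y$-values in the window are replaced by independent fair signs. Then $\mathbf C$ and $\mathbf O$ are independent under $\mathbb P_0$. For these signs together with the chains and the sequences $C,U,Z$, the density of $\mathbb P$ relative to $\mathbb P_0$ lies between $(1-\gamma)^m$ and $(1+\gamma)^m$.

Put $F(x)=\mathbb P'_0\{\|\mathbf O'-\mathbf O\|\le x\}$ and $H(x)=\mathbb P'\{\|\mathbf C'-\mathbf C\|\le x\}$. By Lemma 5 and the density bound, $\mathbb E\{F(r)/F(r/2)\}\le2^m10^{Tdm}$. So with probability at least $1/2-c_0/40-2^{-m}\ge c_0$, we have both $Z_{-1}G_0=1$ and $F(r)\le40^{Tdm}F(r/2)$. Assume that these hold.

For large $j_0$, Lemma 8 applies in dimension $m'$ to all $x\le r$. Let $i_1$ and $i_2$ be its indices for $x=m^{-1/4}r$ and $x=r/2$. By (a), $i_1-i_2\to\infty$ uniformly as $m\to\infty$. By (b), for large $m$,
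$$\frac{H(m^{-1/4}r)}{H(r/2)}\le\big(K^2(2/3)^{i_1-i_2}\big)^{m'}\le40^{-Tdm}e^{-gm'}.$$

Given $\mathbf O'$ within distance $r$ of $\mathbf O$, the event $\mathcal B$ says that $\|\mathbf C'-\mathbf C\|\le x$, where $x^2=r^2-\|\mathbf O'-\mathbf O\|^2$. If $x\ge m^{-1/4}r$, the index $i$ of Lemma 8 satisfies $r/m\le a^i\le r$ for large $m$. Then $\mathbf C$ is $i$-balanced because $G_0=1$, and $G_0'=1$ requires $\mathbf C'$ to be $i$-balanced. By (c),
$$\mathbb P_0'(\mathcal B,G_0'=1)\le e^{-gm'}\mathbb P_0'(\mathcal B)+F(r)H(m^{-1/4}r)\le2e^{-gm'}\mathbb P'_0(\mathcal B).$$
The last step uses $\mathbb P_0'(\mathcal B)\ge F(r/2)H(r/2)$. Returning to $\mathbb P'$ costs a factor of at most $e^{gm/2}$ in the conditional probability. Hence $\psi\le2e^{-gm'+gm/2}\le3/4$.

*Step 6: type III.* Now $\kappa_j\le m<J\kappa_j\le Jj$. The possible periods $\nu$ of chain $j$ start below $m$, end above $m$, and have gaps at most $\eta m+1$. So there is a mode with
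$$r\le\alpha\beta^j\sqrt{pm}\le(1+\eta)r,\qquad(1-2\eta)m\le\nu\le m-1.\tag{8}$$
Let $\mathcal E$ be the event that $Z_{-1}G_0=1$ and that, throughout weeks $-m,\dots,-1$:

- chain $j$ has this mode;
- those of the chains $j-3,j-2,j-1,j+1$ that exist are off;
- none of these five chains is redrawn.

For large $j_0$,
$$\mathbb P(\mathcal E)\ge\tfrac12n_0^{-5}\big(1-5m/(j-3)^2\big)-c_0/40\ge2c_0 .$$

Within the window, let $\mathbf V^<$, $\mathbf V^j$ and $\mathbf V^>$ be the total outputs of the levels at most $j-4$, of level $j$, and of the levels at least $j+2$. The coordinates of $\mathbf V^<$ lie in $\beta^{j-2}M^{-1}\mathbb Z$. Also,
$$\|\mathbf V'^>-\mathbf V^>\|\le4M\beta^{j+2}\sqrt{pm}\le\zeta r .\tag{9}$$

In this step let $\mathbf O$ denote the at most $3m$ values of $U$, $C$ and $I$ in the window. Define
$$\mathcal F_1=\{\|\mathbf O'-\mathbf O\|\le r,\ \|\mathbf V'^<-\mathbf V^<\|\le3r\},\qquad\mathcal F_2=\{\|\mathbf O'-\mathbf O\|\le\zeta r,\ \mathbf V'^<=\mathbf V^<\}.$$
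The lattice points within distance $3r$ of a given one correspond to integer vectors of squared norm at most $9M^2\beta^4pm\le m/p$. Their number is at most
$$e^m\Big(\sum_{i\in\mathbb Z}e^{-pi^2}\Big)^{pm}\le e^{2m}\le8^m.$$
By Lemma 5 and Markov's inequality, except with probability $2^{-m}\le c_0$,
$$\mathbb P'(\mathcal F_1)\le16^m(5/\zeta)^{3m}\,\mathbb P'(\mathcal F_2).\tag{10}$$
It remains to show that $\mathcal E$ and (10) imply $\psi\le3/4$.

We have $r\le\beta^j\sqrt{pJj}<\beta^{(j+1)/2}/2$. So $\|\mathbf O'-\mathbf O\|\le r$ forces the marker digits up to level $j+1$ to agree throughout the window. The markers in the window cover at least $\nu$ weeks, including every week that contributes noise coordinates. Hence, in the copy, the four adjacent chains are off, and chain $j$ has the same mode and phase as in the original and keeps a single word $\mathbf w'$. The markers carry no further information about this word. Given $\mathcal F_1$, or given $\mathcal F_2$, it is still blank with probability $\pi_j$ and otherwise uniform on $\mathcal C_{p\nu}$.

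Suppose that $\mathcal B$ occurs. By (9), the sum of $\mathbf V'^<-\mathbf V^<$ and $\mathbf V'^j-\mathbf V^j$ has norm at most $(1+\zeta)r$. A nonzero coordinate of the first vector has modulus at least $\beta^{j-2}/M\ge4M\beta^j$, while every coordinate of the second has modulus at most $2M\beta^j$. In modulus, each coordinate of the sum is therefore at least that of the second vector and at least half that of the first. It follows that $\mathcal F_1$ occurs and that $\|\mathbf V'^j-\mathbf V^j\|\le(1+\zeta)r$.

The window contains a full period. So, by (8), distinct words of $\mathcal C_{p\nu}$ would give
$$\|\mathbf V'^j-\mathbf V^j\|\ge\alpha\beta^j(1+2\zeta)\sqrt{p\nu}\ge(1+2\zeta)\sqrt{1-2\eta}\;r>(1+\zeta)r .$$
The original word is not blank, since $G_0=1$. If also $G_0'=1$, the two words must therefore coincide. Thus
$$\mathbb P'(\mathcal B,G_0'=1)\le\mathbb P'(\mathcal F_1)/|\mathcal C_{p\nu}|.\tag{11}$$

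In the other direction, the noise coordinates of the window consist of one period and at most $2\eta pm$ further coordinates. Hence
$$\|\mathbf V^j\|\le\alpha\beta^j\big((1-4\zeta)\sqrt{p\nu}+M\sqrt{2\eta pm}\big)\le(1+\eta)(1-3\zeta)r\le(1-2\zeta)r .$$
By (9), $\mathcal B$ occurs whenever $\mathcal F_2$ occurs, $\mathbf w'$ is blank, and the $Y$- and $Z$-values in the two windows agree. Given the chains and the sequences $C'$ and $U'$, the last requirement has probability at least $2^{-m}((1-\gamma)/2)^m\ge8^{-m}$. So
$$\mathbb P'(\mathcal B)\ge8^{-m}\pi_j\,\mathbb P'(\mathcal F_2).\tag{12}$$

Finally, $p\nu\ge(1-3/T)(1-2\eta)Tdm\ge(1-\zeta^3/2)Tdm$. For $D=p\nu$, the dimension $D'$ in Lemma 7 therefore lies between $Tdm$ and $2Tdm$. Also $\pi_j\ge\tau(Tdm)^{\epsilon/2-1}$, since $\kappa_j\le m$. Combining (10)–(12) with (1) and the choices in Step 1,
$$\psi\le\frac{(16000\zeta^{-3})^m}{\pi_j|\mathcal C_{p\nu}|}\le e^{\epsilon Tdm/32}\,\tau(Tdm)^{-\epsilon/2}\le e^{-\epsilon Tdm/32}\le\frac34 .$$
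This proves (7) for all three types, and with it the theorem. ∎

**Proof of Corollary 1.** For the positive statements use Theorem 1 with $\theta_k=k^{-2}$. In (a), take $R_k=\{e^{-i/k^2}:1\le i\le k^3\tau(kd)\}$, with $r_k^-=e^{-k\tau(kd)}$ and $r_k^+=1$. In (b), take $r_k^-=c_k/L_k$ and $r_k^+=\min(1,c_k/k^2)$, so that $\log(r_k^+/r_k^-)=\log L_k-O(k)$. The negative statements follow from Theorem 2, because $N_k\le|R_k|$ in (a) and $N_k\le2+\log_2L_k$ in (b). ∎

**Proof of Theorem 3.** Fix $(k,r)$. Let $\mathbf S=\mathbf X_{-k}^{-1}$ and $\widetilde{\mathbf S}=\mathbf S+\boldsymbol\xi$, with $\boldsymbol\xi$ independent of the market. Concavity of the logarithm, (2) and Lemma 1 give, almost surely,
$$\liminf_{n\to\infty}W_n(\widetilde{\mathbf H}^{(k,r)})\ge\widetilde W(k,r):=\mathbb E\log\big\langle\mathbf b^*(Q^{(k,r)}_{\widetilde{\mathbf S}}),\mathbf X_0\big\rangle .$$
Given $(\mathbf S,\mathbf X_0)$, the density of $\widetilde{\mathbf S}$ at $\mathbf s$ is a constant multiple of $\mathbb I_{\{\|\mathbf S-\mathbf s\|\le r\}}$. By Bayes' formula, $Q^{(k,r)}_{\widetilde{\mathbf S}}$ is exactly the conditional law of $\mathbf X_0$ given $\widetilde{\mathbf S}$. Hence no portfolio that is a function of $\widetilde{\mathbf S}$ has expected log-return above $\widetilde W(k,r)$.

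The portfolio $\mathbf b^*(Q_\infty)$ is a limit in probability of continuous $\Delta_d$-valued functions of finitely many past market vectors. So for every $\delta>0$ there are $k_0$ and a continuous $\boldsymbol\phi:\mathbb R^{k_0d}\to\Delta_d$ with
$$\mathbb E\log\langle\boldsymbol\phi(\mathbf X_{-k_0}^{-1}),\mathbf X_0\rangle\ge W^*-\delta .$$
For $k\ge k_0$, apply $\boldsymbol\phi$ to the last $k_0d$ coordinates of $\widetilde{\mathbf S}$. By symmetry, these coordinates of $\boldsymbol\xi$ have total second moment at most $k_0r^2/k$, which tends to zero along $(k_i,r_i)$. Dominated convergence gives $\liminf_i\widetilde W(k_i,r_i)\ge W^*-\delta$. Since $\delta$ is arbitrary and a mixture grows at least as fast as each of its experts, the mixture is universal. ∎
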